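\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}

\title{Attaining the exact minimax error on directed graphs\\
with inexact averaging and partial participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of smooth costs held by $n$ agents that
broadcast over a directed graph. We give an ADMM-type method whose worst-case
error after every number of iterations equals the exact minimax error of
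centralized first-order optimization, constant included, apart from an
initialization term that decays geometrically with the length of the first
averaging step. This holds for strongly convex and for convex sums, with
agent-dependent curvature bounds. For condition number $\kappa\ge2$, the squared
error decays as $(1-1/\sqrt\kappa)^{2k}$, and the number of broadcasts per
iteration does not depend on $\kappa$. The same bound holds in expectation when,
after a start-up phase, most agents only relay messages: with equal curvature
bounds, it suffices that a fraction of order $\max\{n^{-1/3},\kappa^{-1/2}\}$
evaluate a gradient. A matching lower bound holds for deterministic methods with
full participation and unlimited communication.
\end{abstract}

\section{Introduction}

Estimation and learning over networks lead to the problem
\begin{equation}\label{prob}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^nf_i(x),
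\end{equation}
in which only agent $i$ can evaluate $f_i$. When links are one-way, the agents
have no ready access to doubly stochastic weights. When gradients are expensive,
one would also like few agents to compute at each iteration.

On directed graphs, linear convergence has been obtained by gradient tracking
\cite{diging} and by ADMM \cite{rokade}; see \cite{han} for a recent quantized
variant of the latter. Our starting point is the method IPD of Yi and Freris
\cite{ipd}, which uses one gradient and $B$ averaging steps per iteration. Their
main theorem gives the rate $\max\{1-\Theta(1/\kappa),\lambda_2(P)\}$, where
$\lambda_2(P)$ is the second eigenvalue of a random walk on the graph, provided
that $B$ grows like $\ln\kappa$. Their guarantee for partial participation slows
down in proportion to the activation probability.

Accelerated methods reach $1-\Theta(1/\sqrt\kappa)$, both with balanced weights
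\cite{opapc,adom,accgt,mudag,sunyuan} and on unbalanced digraphs \cite{apd}. These
bounds are optimal at best up to a constant in the exponent. On a single machine
much more is known. The triple momentum method has rate $(1-1/\sqrt\kappa)^2$
\cite{tmm}, and the methods ITEM \cite{item} and OGM \cite{ogm} attain the exact
minimax error at each horizon \cite{dt,drori}. The closest distributed result we
know is due to Van Scoy and Lessard \cite{vsl}, who recover the rate of
unaccelerated gradient descent with doubly stochastic weights and full
participation.

The proofs for ITEM and OGM are tight, so they appear to leave no room for
averaging or sampling errors. In a network, however, the same inequalities contain
a surplus that measures how differently the agents' gradients change from one
iteration to the next. We design a method in which this quantity controls both
kinds of error.

\noindent\textbf{Contributions}:
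\begin{enumerate}
\item We replace weight balancing by a two-pass averaging step that preserves
both the mean and consensus exactly on any strongly connected digraph
(Lemma~\ref{lem:avg}).
\item We attain the bounds of ITEM and OGM at every iteration, up to an
arbitrarily small initialization term (Thm.~\ref{thm:full}). The rate of
\cite{ipd} improves to $(1-1/\sqrt\kappa)^2$, with $B$ independent of $\kappa$
(Cor.~\ref{cor:rate}). Individual costs need not be convex.
\item We show that the \emph{same} bounds hold in expectation when only a
fraction of the agents evaluate gradients. This fraction may tend to zero as $n$
and $\kappa$ grow (Thm.~\ref{thm:part}). To our knowledge this is new even with a
central server.
\item We verify that these bounds are exact for every choice of local curvature
constants (Thm.~\ref{thm:low}).
\end{enumerate}

\section{Notation}

The graph $\mathcal G$ has $n\ge2$ nodes, diameter $\phi$, and out-degrees
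$d_i\le d_{\max}$. Let $A_{ij}=1$ if $j$ can send to $i$ and $A_{ij}=0$ otherwise,
let $D=\diag(d_i)$, and let $P=(I+AD^{-1})/2$. This matrix is column stochastic,
and multiplying by it costs each agent one broadcast. Let $\pi$ be the probability
vector with $P\pi=\pi$, and let $\beta$ be the second largest singular value of
$\diag(\pi)^{-1/2}P\diag(\pi)^{1/2}$.

Agent $i$ has curvature bounds $m_i<M_i$ (Assumption~\ref{as:f}). Put
\[
m=\sum_im_i,\quad M=\sum_iM_i,\quad \kappa=\frac Mm\in(1,\infty],\quad
s=\kappa^{-1/2},\quad \mu=\frac m{M-m},\quad L=1+\mu=\frac1{1-s^2},
\]
\[
\ell_i=M_i-m_i,\qquad p_i=\frac{\ell_i}{M-m},\qquad p_{\max}=\max_ip_i,\qquad
\chi=\frac{\max_ip_i/\pi_i}{\min_ip_i/\pi_i}.
\]
With equal bounds, $p_i=1/n$ and $\kappa$ is the condition number of \cite{ipd}.
In that case $1-\beta$ and $\chi$ are the spectral gap and skewness of
\cite{liang}.

Stacked vectors $x=(x_1,\dots,x_n)\in\R^{nd}$ carry the weighted inner product
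$\ip xy=\sum_ip_ix_i^Ty_i$ and its norm. Matrices of size $n\times n$ act on them
blockwise. A vector of $\R^d$ is identified with its $n$-fold copy, which has the
same norm. We write $\bar x=\sum_ip_ix_i$ and $x_\perp=x-\bar x$, so that
$\norm x^2=\norm{\bar x}^2+\norm{x_\perp}^2$.

\section{Proposed Method}

Define
\[
h_i(x)=\frac1{\ell_i}\Big(f_i(x)-\frac{m_i}2\norm x^2\Big),\qquad h=\sum_ip_ih_i .
\]
Then $f=(M-m)(h+\frac\mu2\norm\cdot^2)$. Hence \eqref{prob} amounts to minimizing
$\sum_ip_i(h_i(x_i)+\frac\mu2\norm{x_i}^2)$ subject to $x=z$ and $z_\perp=0$. We
apply ADMM with penalty $1/\eta_k$, linearize the cost at $z^k$, and add momentum:
\begin{subequations}\label{alg}
\begin{align}
t^k&=z^k-\hat g^k,\qquad
x^{k+1}=z^k+\alpha_k(t^k-t^{k-1})-\eta_k(\hat g^k+\mu z^k+y^k),\label{xup}\\
z^{k+1}&=W_{B_k}x^{k+1},\label{zup}\\
y^{k+1}&=y^k+(x^{k+1}-z^{k+1})/\eta_k.\label{yup}
\end{align}
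\end{subequations}
Here $\hat g_i^k$ is either $g_i^k:=\nabla h_i(z_i^k)$ or an estimate of it, and
$W_B$ is an averaging step. We take $B_k=B$ for all $k\ge1$, while $B_0$ may
differ.

\emph{Coefficients.} These are the coefficients of ITEM \cite{item},
reparametrized. They depend only on $\kappa$. With $a_0=0$ and $\theta_{-1}=0$,
\begin{gather*}
b_k=\sqrt{1+L^2a_k^2},\qquad c_k=\sqrt{1+\mu La_k^2},\qquad a_{k+1}=b_k+c_k,\\
\theta_k=\frac{a_{k+1}}{a_{k+2}},\qquad \alpha_k=\theta_k\theta_{k-1}^2,\qquad
\eta_k=\frac{1+\theta_k}L,\qquad \rho_k=1+\sqrt{1+2a_k^2}.
\end{gather*}
Each agent forms its estimate $\hat x_i^k$ of the solution locally, from
\begin{equation}\label{out}
u^{k+1}=\frac{\theta_ku^k+a_{k+2}z^{k+1}-\theta_ka_{k+1}z^k}{2+\theta_k},\qquad
\hat x^k=\begin{cases}u^k/c_k,&m>0,\\[2pt]
2\rho_k^{-2}\big(a_{k+1}^2z^k+(\rho_k-2a_{k+1})u^k\big),&m=0.\end{cases}
\end{equation}

\emph{Averaging.} Let $C=\diag(\ell)^{-1}P^B\diag(\ell)$ and define
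\begin{equation}\label{avg}
x'_i=\frac{(Cx)_i}{(C\mathbf 1)_i},\qquad W_Bx=x'+C(x-x').
\end{equation}
The first pass is push-sum \cite{kempe}, which alters the mean when it is stopped
early. The second pass spreads the missing mass over the network. Together they
take $2B$ broadcasts of at most $d+1$ numbers.

\emph{Partial participation.} In the first $k_0\ge1$ iterations, every agent sets
$\hat g_i^k=w_i^{k+1}=g_i^k$. Full participation means $k_0=\infty$. For
$k\ge k_0$, agent $i$ is active with probability $q_i$, and one \emph{pilot} $J$
is drawn with $\Pr(J=i)=p_i$. All these draws are independent. With
$q=\min_iq_i$, set
\begin{equation}\label{est}
v^k=g_J^k-w_J^k,\quad
r_i^k=\frac{\mathbf 1\{i\text{ active}\}}{q_i}(g_i^k-w_i^k-v^k),\quad
\hat g_i^k=w_i^k+v^k+r_i^k,\quad w_i^{k+1}=w_i^k+\frac q2r_i^k .
\end{equation}
Only the pilot and the active agents evaluate a gradient, and they do so in
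parallel. The memory $w_i$ is a control variate in the style of \cite{saga,diana}.
The pilot cancels any change that is common to all gradients, so such a change
creates no sampling noise. To elect it, each agent draws an exponential variable
of rate $\ell_i$, and $\phi$ rounds of min-consensus identify the smallest.
Another $\phi$ rounds deliver $v^k$ to everyone.

\begin{algorithm}[h]
\caption{}
\textbf{Initialization}: $z_i^0=y_i^0=u_i^0=t_i^{-1}=0$
\begin{algorithmic}[1]
\For{$k=0,1,\dots$, each agent $i$}
\State If $k<k_0$, set $\hat g_i^k=w_i^{k+1}=\nabla h_i(z_i^k)$; otherwise use \eqref{est}
\State Form $x_i^{k+1}$ by \eqref{xup}
\State Obtain $z_i^{k+1}$ from the two passes \eqref{avg}, each of length $B_k$
\State Update $y_i^{k+1}$ by \eqref{yup}, and $u_i^{k+1},\hat x_i^{k+1}$ by \eqref{out}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

We make two assumptions. All proofs are in the Appendix.

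\begin{assumption}\label{as:g}
Every agent can be reached from every other along a directed path.
\end{assumption}
\begin{assumption}\label{as:f}
Each $f_i$ is differentiable, and for all $x,x'\in\R^d$,
\[
\tfrac{m_i}2\norm{x-x'}^2\le f_i(x)-f_i(x')-\nabla f_i(x')^T(x-x')
\le\tfrac{M_i}2\norm{x-x'}^2 .
\]
Moreover $m\ge0$, and $f$ has a minimizer $x^\star$. Individual $m_i$ may be
negative.
\end{assumption}

The optimal multipliers are $y_i^\star=-\nabla h_i(x^\star)-\mu x^\star$. The
first lemma contains all that the convergence proofs use about averaging.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{as:g}, $\beta<1$, and $z=W_Bx$ satisfies
\[
\bar z=\bar x,\qquad\norm{z_\perp}\le\delta(B)\norm{x_\perp},\qquad
\text{where }\delta(B):=3\chi^2\beta^B .
\]
\end{lemma}

The initialization enters our bounds through
\[
R_0^2:=\norm{x^\star}^2+\big(34\,\delta(B_0)\norm{g^0_\perp}\big)^2 .
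\]
The second term decays geometrically in $B_0$, a cost that is paid once.

\begin{theorem}[Full Participation]\label{thm:full}
Let Assumptions~\ref{as:g} and \ref{as:f} hold, let $k_0=\infty$, and choose $B$
with $\delta(B)\le1/(250L)$. Then for every $k\ge1$,
\begin{subequations}\label{main}
\begin{align}
\sum_ip_i\norm{\hat x_i^k-x^\star}^2&\le\frac{R_0^2}{c_k^2}&&\text{if }m>0,\\
\sum_ip_i\big(f(\hat x_i^k)-f(x^\star)\big)&\le\frac{2MR_0^2}{\rho_k^2}&&\text{if }m=0.
\end{align}
\end{subequations}
\end{theorem}

In the form used in \cite{ipd}, this reads as follows.

\begin{corollary}\label{cor:rate}
Let $2\le\kappa<\infty$ and $B=\lceil\ln(1500\chi^2)/(1-\beta)\rceil$. With full
participation and $\lambda=(1-1/\sqrt\kappa)^2$,
\[
\norm{\hat x^k-x^\star}^2\le4R_0^2\lambda^k,\qquad
\norm{x^k-x^\star}^2+\norm{y^k-y^\star}^2=\mathcal O(\lambda^k).
\]
\end{corollary}

Above a threshold, the activation probabilities have no effect on the bound.

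\begin{theorem}[Partial Participation]\label{thm:part}
Let Assumptions~\ref{as:g} and \ref{as:f} hold, and suppose that
\[
q\ge\max\Big\{\frac{40}{\sqrt\kappa},\;8p_{\max}^{1/3}\Big\},\qquad
\delta(B)\le\frac{q^{3/2}}{4000L}.
\]
If $k_0\ge80/q$, then \eqref{main} holds in expectation for every $k\ge1$, with
the same right-hand sides. For any other $k_0\ge1$, it holds in expectation with
$R_0^2$ replaced by a finite constant independent of $k$.
\end{theorem}

\begin{remark}
With equal curvature bounds, $\mathcal O(n^{2/3}+n/\sqrt\kappa)$ gradient
evaluations per iteration thus suffice on average, instead of $n$. By Markov's
inequality and a union bound, with probability at least $1-\epsilon$ the bounds
hold for all $k$ at once after multiplication by $2k^2/\epsilon$.
\end{remark}

For the converse, an \emph{$N$-round method} is any deterministic procedure that
$N$ times selects $n$ points and receives the values and gradients of all $f_i$ at
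them, and then returns $n$ estimates. Communication is unrestricted. The hard
functions below are those of Drori and Taylor \cite{dt,drori}. We give a direct
proof that covers parallel queries and unequal curvature bounds.

\begin{theorem}[Exactness]\label{thm:low}
Fix $m_i<M_i$ with $m\ge0$, and let $R>0$, $N\ge1$, $d\ge(n+1)(N+1)$. For every
$N$-round method there are costs satisfying Assumption~\ref{as:f}, with
$\norm{x^\star}=R$ and $g_\perp^0=0$, on which every returned estimate $\hat x$
obeys
\[
\norm{\hat x-x^\star}^2\ge R^2/c_N^2\quad\text{if }m>0,\qquad
f(\hat x)-f(x^\star)\ge2MR^2/\rho_N^2\quad\text{if }m=0 .
\]
\end{theorem}

On these instances $R_0=R$, so the upper and lower bounds coincide.

In Thm.~\ref{thm:part}, inactive agents still relay messages and perform vector
updates, whereas in \cite{ipd} they are silent. Silent agents can be handled at
any availability level by a standard synchronizer \cite{awerbuch,rajsbaum}.

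\begin{corollary}\label{cor:silent}
Suppose that in each time slot every agent is online with probability at least
$q'>0$, independently of the past, and that offline agents only store incoming
messages. Run the method of Thm.~\ref{thm:full}, letting an online agent prepare
and send its next broadcast once it holds the preceding broadcast of all its
in-neighbors. The iterates are unchanged. With probability at least $1-\epsilon$,
for all $r\ge1$, every agent completes $r$ broadcasts within
$\big\lceil\frac2{q'}\big(r\ln(4+4d_{\max})+\ln\frac n\epsilon\big)\big\rceil$
slots.
\end{corollary}

\section{Comparison with IPD and accelerated methods}

\textbf{IPD} \cite{ipd} is guaranteed to reduce the squared error by a factor
$\epsilon$ in a number of iterations of order at least $\kappa\ln(1/\epsilon)$.
Cor.~\ref{cor:rate} needs $\lceil\frac12\sqrt\kappa\ln(4/\epsilon)\rceil$, with
messages of the same size. IPD also requires $B$ of order
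$\ln\kappa/\ln(1/\delta')$, where $\delta'$ is the contraction factor of its
balancing matrices $I-(D-A)\diag(w)$. Its weight update conserves $\sum_id_iw_i$,
which is initially at most $nd_{\max}^{-2\phi}$. Taking traces gives
$\delta'\ge1-2d_{\max}^{-2\phi}$. For $d_{\max}\ge2$ the required $B$ is therefore
$\Omega(d_{\max}^{2\phi}\ln\kappa)$, against
$\mathcal O((1+\ln\chi)/(1-\beta))$ here.

\textbf{Accelerated Push-DIGing} \cite{apd} uses one exchange per gradient and has
rate $1-c/\sqrt\kappa$, with $c$ depending on the network. The methods of
\cite{opapc,adom} are optimal in order for balanced weights.
Thm.~\ref{thm:full} gives the optimal exponent and the optimal prefactor, without
balanced weights. One could also run ITEM with exact averaging, but that takes at
least $\phi$ rounds per gradient. On regular expanders of bounded degree with
equal $\ell_i$, Cor.~\ref{cor:rate} has $B=\mathcal O(1)$ while
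$\phi=\Omega(\ln n)$.

\textbf{Accelerated variance reduction} \cite{katyusha} on one machine keeps the
order $\sqrt\kappa$ of the iteration count with batches of about $\sqrt n$ when
$\kappa\ge n$, but loses a constant in the exponent. Thm.~\ref{thm:part} uses
larger batches and loses nothing in the bound.

\section{Conclusion}

Neither one-way inexact averaging nor sampling of the agents above an explicit
threshold prevents a network from attaining the exact minimax error of
centralized first-order optimization. Exactness refers to the number of parallel
gradient rounds. The numerical constants in the conditions on $B$ and $q$ have not
been optimized, and we do not know whether the exponent $1/3$ in
Thm.~\ref{thm:part} can be improved.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $K=\diag(\pi)^{-1/2}P\diag(\pi)^{1/2}$. Both $K$ and $K^T$ fix $\sqrt\pi$, and
$K^TK$ is nonnegative and irreducible. By the Perron--Frobenius theorem its
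largest eigenvalue is $1$ and is simple, so $\beta<1$. In the norm
$(\sum_i\norm{v_i}^2/\pi_i)^{1/2}$, the matrix $P$ is thus nonexpansive, and it
contracts vectors with zero sum by $\beta$. Since $C=\diag(p)^{-1}P^B\diag(p)$,
changing norms gives
\[
\norm{Cx}\le\sqrt\chi\norm x,\qquad
\norm{Cx_\perp}\le\sqrt\chi\,\beta^B\norm{x_\perp}.
\]
Also $P^Bp\ge(\min_jp_j/\pi_j)\pi$ entrywise, so $(C\mathbf1)_i\ge1/\chi$.

The matrix $C$ preserves weighted means, hence so does $W_B$. If $x_\perp=0$, then
$x'=x$ and $W_Bx=x$. By linearity we may therefore assume $\bar x=0$. Then
$\norm{x'}\le\chi^{3/2}\beta^B\norm x$, and
$\norm{W_Bx}\le\norm{x'}+\norm{Cx}+\norm{Cx'}\le3\chi^2\beta^B\norm x$.
\end{proof}

Thms.~\ref{thm:full} and \ref{thm:part} rest on two further lemmas.

\begin{lemma}\label{lem:par}
For $k\ge0$,
\begin{gather}
a_{k+1}^2=La_k^2+2a_{k+1}c_k,\qquad c_{k+1}=c_k+\mu a_{k+1}=Lc_k+\mu b_k,\label{id1}\\
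\alpha_k+\eta_k=\theta_k(2+\theta_k),\qquad1-\mu\eta_k=\eta_k-\theta_k,\label{id2}\\
\frac1{2L}\le\theta_k\le1-s,\qquad2\theta_k\le\eta_k\le3\theta_k,\qquad
\theta_{k-1}\ge1-s-\frac2{k+2},\qquad c_k\ge\tfrac12(1-s)^{-k}.\label{id3}
\end{gather}
\end{lemma}
\begin{proof}
The first identity follows from $a_{k+1}(a_{k+1}-2c_k)=b_k^2-c_k^2=La_k^2$. It
gives $(c_k+\mu a_{k+1})^2=1+\mu La_{k+1}^2$, which is the second. Substituting
$2c_k=a_{k+1}(1-L\theta_{k-1}^2)$ and its analogue for $c_{k+1}$ into the second
identity, and dividing by $a_{k+2}$, yields
$1+\theta_k=L\theta_k(2+\theta_k-\theta_{k-1}^2)$. Together with $L=1+\mu$, this
proves \eqref{id2}.

Note that $\mu=s^2L$ and $L(1+s)=1/(1-s)$. The sequence $a_k$ increases, so
\[
1/\theta_k=(a_{k+1}^{-2}+L^2)^{1/2}+(a_{k+1}^{-2}+s^2L^2)^{1/2}
\]
decreases and is at least $1/(1-s)$. Since $a_1=2$, $b_1\le2L+1$ and $c_1=2L-1$,
we have $1/\theta_0\le2L$. Monotonicity of $\theta_k$ and
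$\eta_k=\theta_k(2+\theta_k-\theta_{k-1}^2)$ give the bounds on $\eta_k$. Next,
$a_{k+1}\le2+a_k/(1-s)$ and $a_{k+1}\ge k+2$ give
$\theta_{k-1}\ge(1-s)(1-\frac2{k+2})$. Finally,
\[
c_{k+1}+sLa_{k+1}=\frac{c_k+sb_k}{1-s}\ge\frac{c_k+sLa_k}{1-s},
\]
so $2c_k\ge c_k+sLa_k\ge(1-s)^{-k}$.
\end{proof}

Let $\mathcal F_k$ be generated by the draws made before iteration $k$, so that
$z^k$ and $g^k$ are $\mathcal F_k$-measurable. Write $\xi^k=\hat g^k-g^k$, noting
that $\xi^0=0$, and let $\rms X=(\E\norm X^2)^{1/2}$. Each iterate takes finitely
many values, so all expectations are finite. Define
\[
\varepsilon_k=a_{k+1}\rms{z^k_\perp},\quad
\gamma_k=a_k\rms{(g^k-g^{k-1})_\perp},\quad
\nu_k=a_{k+1}\rms{\xi^k},\quad\bar\nu_k=a_{k+1}\rms{\bar\xi^k}.
\]
Here $\varepsilon_0=\gamma_0=0$, and terms with index $-1$ are zero. Fix $N\ge1$
and put
\[
S^2=\sum_{k\le N}\varepsilon_k^2,\qquad\Gamma^2=\sum_{k<N}\gamma_k^2,\qquad
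\Xi^2=\sum_{k<N}\nu_k^2,\qquad\bar\Xi^2=\sum_{k<N}\bar\nu_k^2 .
\]
Let $\mathrm{Err}_N=c_N^2\,\E\norm{\hat x^N-x^\star}^2$ if $m>0$, and
$\mathrm{Err}_N=\frac12\rho_N^2\,\E\sum_ip_i(h(\hat x_i^N)-h(x^\star))$ if $m=0$.
In the second case $f=Mh$. In both cases, \eqref{main} says that
$\mathrm{Err}_N\le R_0^2$.

\begin{lemma}\label{lem:master}
If $\E[\xi^k\mid\mathcal F_k]=0$ for all $k$, then
\begin{align}
S&\le6\delta(B_0)\norm{g_\perp^0}+\delta(B)L\big(15S+9(\Gamma+2\Xi)\big),\label{mA}\\
\mathrm{Err}_N&\le\norm{x^\star}^2-\tfrac12\Gamma^2+(\Gamma+\bar\Xi)S
+\tfrac92S^2+4\bar\Xi^2.\label{mB}
\end{align}
\end{lemma}

The potential in the proof is that of ITEM \cite{item}. Linearizing the local
costs to evaluate them at the mean goes back to \cite{jxm}. Paying for consensus
errors with the gradient-difference term of the smoothness inequality appears in
\cite{accgt,apd}, with reduced stepsizes. Here only the disagreement part of that
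term is spent, so the coefficients of ITEM can be kept.

\begin{proof}
\emph{Step 1: disagreement.} Let $\tilde y^k=y^k+\hat g^{k-1}$ and
$\Delta^k=\hat g^k-\hat g^{k-1}$ for $k\ge1$, and $\Delta^0=0$. By \eqref{alg},
\eqref{id2} and $\alpha_0=0$,
\begin{align*}
\eta_k\tilde y^{k+1}&=\theta_k(1+\theta_k)z^k-\alpha_kz^{k-1}-\alpha_k\Delta^k-z^{k+1}
&&(k\ge0),\\
x^{k+1}&=\theta_k(1+\theta_k)z^k-\alpha_kz^{k-1}-\theta_k(2+\theta_k)\Delta^k
-\eta_k\tilde y^k&&(k\ge1).
\end{align*}
Put $\sigma_k=a_k\rms{\tilde y_\perp^k}$ and
$\hat\gamma_k=a_k\rms{\Delta^k_\perp}\le\gamma_k+\nu_k+\nu_{k-1}$. Take the
$\perp$ parts of the two identities, and multiply them by $a_{k+1}/\eta_k$ and
$a_{k+2}$ respectively. Then \eqref{id3} and Lemma~\ref{lem:avg} give
\begin{align}
\sigma_{k+1}&\le\varepsilon_k+\tfrac12(\varepsilon_{k-1}+\varepsilon_{k+1}+\hat\gamma_k)
&&(k\ge0),\label{sig}\\
\varepsilon_{k+1}&\le\delta(B)L\,(2\varepsilon_k+\varepsilon_{k-1}+6\hat\gamma_k+6\sigma_k)
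&&(k\ge1).\notag
\end{align}
Since $x^1=-\eta_0g^0$ and $a_2\eta_0\le3a_1=6$, we also have
$\varepsilon_1\le6\delta(B_0)\norm{g^0_\perp}$. The triangle inequality for
Euclidean norms of sequences now gives \eqref{mA}. Moreover, by \eqref{out},
\[
(2+\theta_k)\rms{u_\perp^{k+1}}\le\theta_k\rms{u_\perp^k}+\varepsilon_{k+1}
+\theta_k\varepsilon_k .
\]
As $1+2\theta_k\le2+\theta_k$, induction gives $\rms{u_\perp^N}\le S$.

\emph{Step 2: the means.} By Lemma~\ref{lem:avg}, $\bar z^{k+1}=\bar x^{k+1}$ and
$\bar y^k=0$. Averaging \eqref{xup} and using \eqref{id2},
\begin{equation}\label{mean}
\bar z^{k+1}=\theta_k(2+\theta_k)\bar t^k-\theta_k\bar z^k-\alpha_k\bar t^{k-1}.
\end{equation}
Hence $\omega^k:=\frac12a_{k+1}(\bar z^k-\theta_{k-1}^2\bar t^{k-1})$ satisfies
$\omega^{k+1}=\omega^k-a_{k+1}(\bar z^k-\bar t^k)$. It follows that
$(2+\theta_k)\omega^{k+1}-\theta_k\omega^k=a_{k+2}\bar z^{k+1}-\theta_ka_{k+1}\bar z^k$.
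Since $\omega^0=0$, comparison with \eqref{out} shows that $\omega^k=\bar u^k$.

For a stacked point $z$ with $g=(\nabla h_i(z_i))_i$, write
\[
Z=\bar z-x^\star,\qquad G=\bar g+\mu x^\star,\qquad T=Z-G .
\]
All three vanish at $z=x^\star$. With $U^k=\bar u^k-c_kx^\star$, the identities
above and \eqref{id1} give
\begin{equation}\label{ZU}
a_{k+1}^2Z^k=a_k^2(T^{k-1}-\bar\xi^{k-1})+2a_{k+1}U^k,\qquad
U^{k+1}=U^k-a_{k+1}(G^k+\bar\xi^k).
\end{equation}

\emph{Step 3: the surplus.} Let $H(z)=\sum_ip_ih_i(z_i)$. Each $h_i$ is convex
with $1$-Lipschitz gradient, so \cite[Thm.~2.1.5]{nesterov} gives
$H(z)-H(z')-\ip{g'}{z-z'}\ge\frac12\norm{g-g'}^2$ for all $z,z'$. Define
\[
\psi(z)=H(z)-H(x^\star)+\mu\ip{x^\star}Z-\ip{g_\perp}{z_\perp}-\tfrac12\norm G^2 .
\]
Splitting all inner products into mean and $\perp$ parts turns the inequality into
\begin{equation}\label{key}
\psi(z)-\psi(z')-\ip{G'}{T-T'}\ge
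\tfrac12\norm{(g-g')_\perp}^2-\ip{(g-g')_\perp}{z_\perp}
\ge-\tfrac12\norm{z_\perp}^2 .
\end{equation}

\emph{Step 4: the potential.} Let $V_k=a_k^2\psi(z^{k-1})+\norm{U^k}^2$, so that
$V_0=\norm{x^\star}^2$. Add \eqref{key} for $(z,z')=(z^{k-1},z^k)$ with weight
$a_k^2$ and for $(x^\star,z^k)$ with weight $a_{k+1}^2-a_k^2$. The left side of the
sum is $a_k^2\psi(z^{k-1})-a_{k+1}^2\psi(z^k)$ plus
\[
\ip{G^k}{a_{k+1}^2T^k-a_k^2T^{k-1}}
=\norm{U^k}^2-\norm{U^k-a_{k+1}G^k}^2-a_k^2\ip{G^k}{\bar\xi^{k-1}},
\]
where we used \eqref{ZU}. Unbiasedness gives
$\E\norm{U^{k+1}}^2=\E\norm{U^k-a_{k+1}G^k}^2+\bar\nu_k^2$.

For $k\ge1$, \eqref{mean} shows that $z^\circ=\E[\bar z^k\mid\mathcal F_{k-1}]$
satisfies $\norm{\bar z^k-z^\circ}\le3\norm{\bar\xi^{k-1}}$. Therefore
$\norm{\bar g^k-\nabla h(z^\circ)}\le\norm{z_\perp^k}+3\norm{\bar\xi^{k-1}}$.
Since $\nabla h(z^\circ)+\mu x^\star$ is $\mathcal F_{k-1}$-measurable,
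\begin{equation}\label{corr}
-a_k^2\,\E\ip{G^k}{\bar\xi^{k-1}}
=-a_k^2\,\E\ip{\bar g^k-\nabla h(z^\circ)}{\bar\xi^{k-1}}
\le\varepsilon_k\bar\nu_{k-1}+3\bar\nu_{k-1}^2 .
\end{equation}
Combining these facts, for $k\ge0$,
\[
\E V_{k+1}\le\E V_k-\tfrac12\gamma_k^2+\gamma_k\varepsilon_{k-1}+\bar\nu_k^2
+\varepsilon_k\bar\nu_{k-1}+3\bar\nu_{k-1}^2 .
\]
Summing over $k<N$ and applying the Cauchy--Schwarz inequality,
\[
\E V_N+3\bar\nu_{N-1}^2\le\norm{x^\star}^2-\tfrac12\Gamma^2+(\Gamma+\bar\Xi)S+4\bar\Xi^2 .
\]
It remains to show that $\mathrm{Err}_N\le\E V_N+3\bar\nu_{N-1}^2+\frac92S^2$.

\emph{Step 5: the output.} If $m>0$, then \eqref{key} for $(z^{N-1},x^\star)$
gives $a_N^2\E\psi(z^{N-1})\ge-\frac12\varepsilon_{N-1}^2$. Hence
$\mathrm{Err}_N=\E\norm{U^N}^2+\rms{u_\perp^N}^2\le\E V_N+\frac32S^2$.

If $m=0$, write $\rho=\rho_N$ and $\Lambda=\rho^2/2=a_N^2+\rho$. Let $z'\in\R^d$
be the weighted mean of $\hat x^N$. Then $G'=\nabla h(z')$ and
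$\psi(z')=h(z')-h(x^\star)-\frac12\norm{G'}^2$. By \eqref{out}, \eqref{id1} and
\eqref{ZU},
\[
\Lambda Z'=a_N^2(T^{N-1}-\bar\xi^{N-1})+\rho U^N .
\]
Add \eqref{key} for $(z^{N-1},z')$ with weight $a_N^2$ and for $(x^\star,z')$ with
weight $\rho$. This gives
\[
\Lambda\big(h(z')-h(x^\star)\big)\le a_N^2\psi(z^{N-1})
+\Big[\rho\ip{G'}{U^N}-\tfrac{\rho^2}4\norm{G'}^2\Big]
-a_N^2\ip{G'}{\bar\xi^{N-1}}+\tfrac12a_N^2\norm{z_\perp^{N-1}}^2 .
\]
The bracket is at most $\norm{U^N}^2$. We have
$z'-\E[z'\mid\mathcal F_{N-1}]=-\Lambda^{-1}(a_N^2+\rho a_N)\bar\xi^{N-1}$, and
$a_N^2+\rho a_N\le3\Lambda$. As in \eqref{corr}, the term containing
$\bar\xi^{N-1}$ therefore has expectation at most $3\bar\nu_{N-1}^2$. The last
term has expectation at most $\frac12S^2$. Finally, smoothness gives
$\sum_ip_ih(\hat x_i^N)\le h(z')+\frac12\norm{\hat x^N_\perp}^2$, and
$a_{N+1}\le\rho$ gives
\[
\tfrac\Lambda2\rms{\hat x_\perp^N}^2
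\le\rho^{-2}\big(a_{N+1}\varepsilon_N+|\rho-2a_{N+1}|\,S\big)^2\le4S^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For later use, we prove the bound for any unbiased errors that satisfy
\begin{equation}\label{cond}
\delta(B)L\le\tfrac1{250},\qquad\delta(B)L(\Gamma+2\Xi)\le\tfrac1{250}\Gamma,\qquad
\bar\Xi^2\le\tfrac1{10}\Gamma^2 .
\end{equation}
With full participation $\Xi=\bar\Xi=0$, so \eqref{cond} holds. From \eqref{mA},
\begin{equation}\label{Sb}
S\le\tfrac1{235}\big(1500\,\delta(B_0)\norm{g^0_\perp}+9\Gamma\big),
\quad\text{hence}\quad
14S^2\le\big(34\,\delta(B_0)\norm{g_\perp^0}\big)^2+0.042\,\Gamma^2 .
\end{equation}
From \eqref{mB} and $1.32\,\Gamma S\le\frac1{20}\Gamma^2+9S^2$,
\[
\mathrm{Err}_N\le\norm{x^\star}^2-\tfrac1{10}\Gamma^2+1.32\,\Gamma S+\tfrac92S^2
\le\norm{x^\star}^2-\tfrac1{20}\Gamma^2+14S^2 .
\]
Thus $\mathrm{Err}_N+0.008\,\Gamma^2\le R_0^2$.
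\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $L\le2$ and $\delta(B)\le1/500$, so Thm.~\ref{thm:full} and \eqref{id3} give
the first claim. By the preceding proof, $\Gamma$ and $\norm{U^N}$ are bounded
uniformly in $N$. By \eqref{Sb}, \eqref{sig} and \eqref{ZU}, the sequences
$\varepsilon_k$, $\sigma_k$ and $a_{k+1}\norm{G^k}$ are bounded too. The first
identity in \eqref{ZU} reads
$a_{k+1}Z^k=\theta_{k-1}(a_kZ^{k-1}-a_kG^{k-1})+2U^k$. Since
$\theta_{k-1}\le1-s$, the sequence $a_{k+1}Z^k$ is bounded, and so
$\norm{z^k-x^\star}=\mathcal O(1/a_{k+1})=\mathcal O((1-s)^k)$. Now use
$\norm{y^k-y^\star}\le\norm{\tilde y^k_\perp}+\norm{z^{k-1}-x^\star}$ and
$x^k=z^k+\eta_{k-1}(y^k-y^{k-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
For $k\ge k_0$ let $e^k=g^k-w^k$, and let $\E_k$ denote expectation given
$\mathcal F_k$. By \eqref{est},
\[
\xi_i^k=\Big(\frac{\mathbf1\{i\text{ active}\}}{q_i}-1\Big)(e_i^k-e_J^k).
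\]
Given $\mathcal F_k$ and $J$, these vectors are independent and centered. Also
$\E_k\sum_ip_i\norm{e_i^k-e_J^k}^2=2\norm{e_\perp^k}^2$. Therefore
\begin{equation}\label{var}
\E_k\xi^k=0,\qquad\E_k\norm{\xi^k}^2\le\tfrac2q\norm{e_\perp^k}^2,\qquad
\E_k\norm{\bar\xi^k}^2\le p_{\max}\E_k\norm{\xi^k}^2 .
\end{equation}
Likewise $\E_kr^k=e^k_\perp$ and $\E_k\norm{r^k}^2\le\frac2q\norm{e^k_\perp}^2$, so
\[
\E_k\norm{e_\perp^k-\tfrac q2r^k}^2\le(1-\tfrac q2)\norm{e_\perp^k}^2
\le(1-\tfrac q4)^2\norm{e_\perp^k}^2 .
\]
We have $e^{k_0}=g^{k_0}-g^{k_0-1}$ and
$e^{k+1}=e^k-\frac q2r^k+(g^{k+1}-g^k)$. Put $\zeta_k=a_{k+1}\rms{e_\perp^k}$ for
$k\ge k_0$, and $\zeta_k=0$ for $k<k_0$. Then
\begin{equation}\label{zeta}
\theta_{k-1}\zeta_k\le(1-\tfrac q4)\zeta_{k-1}+\gamma_k\qquad(k\ge k_0).
\end{equation}
By \eqref{id3} and $s\le q/40$, we have $\theta_{k-1}\ge1-q/20$ whenever
$k\ge80/q$.

Suppose $k_0\ge80/q$. Taking Euclidean norms over $k<N$ in \eqref{zeta} gives
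$(\sum_{k<N}\zeta_k^2)^{1/2}\le5\Gamma/q$. By \eqref{var},
\[
\Xi^2\le\frac{50\,\Gamma^2}{q^3},\qquad
\bar\Xi^2\le\frac{50\,p_{\max}}{q^3}\Gamma^2\le\frac{\Gamma^2}{10},\qquad
\Gamma+2\Xi\le16q^{-3/2}\Gamma .
\]
Hence \eqref{cond} holds, and $\mathrm{Err}_N\le R_0^2$.

If $k_0<80/q$, the finitely many $\zeta_k$ with $k<80/q$ add constants independent
of $N$ to the bounds on $\Xi$, $\bar\Xi$ and $S$. Thus
$\bar\Xi\le\Gamma/\sqrt{10}+\mathcal O(1)$ and $S\le0.04\,\Gamma+\mathcal O(1)$.
Inserting these into \eqref{mB} gives
$\mathrm{Err}_N\le-0.03\,\Gamma^2+\mathcal O(1+\Gamma)$, which is bounded above
uniformly in $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Parameters.} For $k<N$ let $\lambda_k=a_{k+1}\tau_k$ and
$r_k=c_{k+1}\tau_k$. Let $r_N=\mu\lambda_N$ if $m>0$, and $r_N=2\lambda_N/\rho_N$
if $m=0$. Starting from $\tau_0>0$, the positive numbers
$\tau_1,\dots,\tau_{N-1},\lambda_N$ are determined successively by
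\begin{equation}\label{rec}
Lr_{k+1}\lambda_{k+1}=b_kc_k\tau_k^2\qquad(k<N).
\end{equation}
By \eqref{id1}, $r_k-\mu\lambda_k=c_k\tau_k$ and $L\lambda_k-r_k=b_k\tau_k$ for
$k<N$. Also by \eqref{id1},
$La_k^2c_{k+1}+a_{k+1}=c_kb_k^2+b_kc_k^2=a_{k+1}b_kc_k$. With \eqref{rec}, this
gives by induction
\begin{equation}\label{sum}
\sum_{j<k}\lambda_j^2=La_k^2r_k\lambda_k\qquad(k\le N).
\end{equation}
Scale $\tau_0$ so that $\sum_{j\le N}\lambda_j^2=R^2$.

\emph{The costs.} For orthonormal $e_0,\dots,e_N\in\R^d$, set
\[
x^\star=-\sum_{j\le N}\lambda_je_j,\qquad
v_k=\mu\sum_{j<k}\lambda_je_j+r_ke_k\quad(k\le N),\qquad v_{N+1}=-\mu x^\star .
\]
The numbers $o_k=Lv_k^Tx^\star$ do not depend on the choice of the $e_j$. By
\eqref{rec},
\[
o_{k+1}-o_k=r_k(r_k-\mu\lambda_k)\ge0\quad(k<N),\qquad
o_{N+1}-o_N=L\lambda_N(r_N-\mu\lambda_N)\ge0 .
\]
Define
\[
\varphi_k(t)=\max_{j\le k}\,(v_j^Tt-o_j),\qquad
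h^{(k)}(x)=\min_t\big\{\varphi_k(t)+\tfrac12\norm{x-t}^2\big\},\qquad h=h^{(N+1)} .
\]
As a Moreau envelope, $h$ is convex with $1$-Lipschitz gradient. Take
$f_i=\ell_ih+\frac{m_i}2\norm\cdot^2$, so that all $h_i$ equal $h$ and
$g^0_\perp=0$. Every affine piece vanishes at $Lx^\star$, so
$v_{N+1}\in\partial\varphi_{N+1}(Lx^\star)$. Since $x^\star=Lx^\star+v_{N+1}$, we
get $\nabla h(x^\star)=-\mu x^\star$. Hence $x^\star$ minimizes $f$.

\emph{One direction per round.} Let $k<N$, and let $x$ be orthogonal to
$e_k,\dots,e_N$. The minimizer in the definition of $h^{(k)}(x)$ is $t=x-v$ for
some $v$ in the convex hull of $v_0,\dots,v_k$. Thus $t$ is orthogonal to
$e_{k+1},\dots,e_N$, and $-r_k\le e_k^Tt\le0$. For $j>k$,
\[
(v_j-v_k)^Tt=(\mu\lambda_k-r_k)\,e_k^Tt\le r_k(r_k-\mu\lambda_k)\le o_j-o_k .
\]
Hence $\varphi_{N+1}(t)=\varphi_k(t)$. Since $\varphi_{N+1}\ge\varphi_k$
everywhere, $t$ is also the minimizer for $h(x)$. So $h$ and $h^{(k)}$ have the
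same value and gradient at $x$, and these depend only on $e_0,\dots,e_k$.

In round $k=0,\dots,N-1$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to
all points queried so far, including those of this round. Answer using $h^{(k)}$.
At the end, choose $e_N$ orthogonal to the earlier $e_j$, to all queries, and to
all estimates. This is possible because $d\ge(n+1)(N+1)$. By the previous
paragraph, all answers agree with $h$.

\emph{The error.} Each estimate $\hat x$ is orthogonal to $e_N$. If $m>0$, then
\eqref{sum} gives $R^2=c_N^2\lambda_N^2$, and $\norm{\hat x-x^\star}\ge\lambda_N$.
If $m=0$, then $h(x^\star)=0$, and \eqref{sum} together with
$2a_N^2=\rho_N^2-2\rho_N$ gives $R^2=\frac14\rho_N^2(\rho_N-1)r_N^2$. Keeping only
the piece $j=N$ in $\varphi_{N+1}$,
\[
h(\hat x)\ge v_N^T(\hat x-x^\star)-\tfrac12r_N^2=\tfrac12(\rho_N-1)r_N^2
=2R^2/\rho_N^2 .
\]
Since $f=Mh$, the claim follows.
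\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:silent}]
Waiting does not change the content of any message. Agent $i$ sends its $r$-th
broadcast in its first online slot after it and all its in-neighbors have sent
their $(r-1)$-th. Unrolling this rule, all agents have sent $r$ broadcasts by slot
$t$ provided that, for every sequence $i_1,\dots,i_r$ in which each agent equals
its predecessor or is an out-neighbor of it, these agents are online in this order
in distinct slots up to $t$. There are at most $n(1+d_{\max})^r$ such sequences.
Each fails with probability at most
\[
\Pr\big(\mathrm{Bin}(t,q')<r\big)\le2^r(1-q'/2)^t\le2^re^{-q't/2}.
\]
For the stated $t$, the total failure probability is at most $\epsilon2^{-r}$.
Summing over $r\ge1$ completes the proof.
\end{proof}

\end{document}
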